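# The Cost of Distributed Scheduling in Underlay Edge Networks: Sharp Limits over All Contention Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how much of the stability region of an underlay edge network must be lost when contention in mini-slots replaces a central scheduler. The links share one collision domain and fade independently with known laws, and feedback is error-free. The retained fraction is measured in the worst case over network sizes and fading laws, and is optimized over all contention protocols. First, with $M$ carrier-sensing mini-slots, the optimal fraction before overhead is exactly $p_{2^M}$, where $p_0=0$ and $p_{k+1}=e^{p_k-1}$. This follows from an exact formula for every sensing tree. Second, with collision detection, the optimal loss lies between $2^{-M-1}$ and $2^{-M}$ and is asymptotic to $2^{-M}$. Finally, suppose contention has variable length and each mini-slot costs a fraction $\tau$ of the slot. The optimal loss is then $\tau\log_2(1/\tau)+O(\tau)$ with carrier sensing and $\kappa\tau+o(\tau)$ with collision detection. Here $\kappa\in(2.44,2.467)$ is the least mean length of threshold splitting in a Poisson population.

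**Index Terms**—Edge networks, stability region, distributed scheduling, contention resolution, converse bounds.

## I. Introduction

### A. Background and Motivation

Edge devices that reuse the spectrum of a core access point must exploit their own channel peaks while limiting the interference they cause. A central max-weight scheduler does both, but it needs every channel state in every slot. Contention avoids these reports, at the price of overhead, collisions and wrong choices.

Sarikaya, Inaltekin, Alpcan and Evans [1] measure this price by a contraction coefficient $\alpha$: the distributed network should support $\alpha\Lambda$, where $\Lambda$ is the centralized stability region. Their channel-aware distributed scheduler (CADS) assigns each of $N$ devices a timer in one of $M$ mini-slots. Their guarantee needs identically distributed weights and $M\ge N$. It is the product of an unevaluated ratio and a factor that is at most about $1/e$ in large networks.

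This leaves open how much of the loss is inherent. A general protocol can adapt to feedback, use device identities, readmit devices that lost earlier rounds, and let devices with poor channels signal. Optimizing timers or thresholds gives no bound on such protocols.

### B. Contributions

We prove converse bounds for all these protocols, under independent fading in one collision domain, and match them with threshold protocols.

Our first result is exact. For every carrier-sensing tree and every assignment of overhead to its leaves, a scalar recursion gives the optimal worst-case coefficient (Theorem 1). No protocol on that tree has a better guarantee than a threshold tournament.

We then treat collision detection. We find the leading term of the optimal loss for a fixed contention length (Theorem 2) and for a variable one (Theorem 3). In the first case, collision detection is asymptotically worth exactly one extra mini-slot. In the second, it removes a logarithmic factor, and threshold splitting is optimal to first order. The exact coefficient with collision detection at a given $M$ or $\tau$ is not determined.

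## II. Related Work

The centralized benchmark comes from stochastic network optimization [2]. CSMA schemes that approach it with arbitrarily fast backoff appear in [3], [4].

The protocols used here for achievability are of known types. Tay, Jamieson and Balakrishnan [5] and Shah, Mehta and Yim [6] optimize timers for identical users, and the sequence $p_k$ is the large-population form of their recursions. Galtier [7] optimizes knockout tournaments. Qin and Berry [8] introduce opportunistic splitting, and Shah, Mehta and Yim [9] tune it to about $2.467$ mini-slots. Representing unequal random variables by Poisson processes is also a familiar device, used for prophet inequalities in [10].

The closest converse is that of Anantharam and Varaiya [11], who prove the threshold questions of Arrow, Pesotchinsky and Sobel [12] optimal for finding the largest of iid samples. Their feedback reveals which samples answered. This richer feedback gives a lower bound of about $2.44$ mini-slots for exact selection in a large symmetric population. Theorem 3 identifies the optimum under ternary feedback itself, and allows selection errors and device identities.

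Hajek [13] and Körner and Marton [14] bound the probability of resolving a conflict among a given number of users. Newport [15] gives lower bounds on the order of the number of rounds. Arguments based on two indistinguishable contenders are standard in this literature, and we use them. To our knowledge, the exact converse in Theorem 1 and the sharp converses in Theorems 2 and 3 are new.

## III. System Model, Contention Protocols and Stability

### A. System Model

There are $N$ links, of which at most one can send data in a slot. Link $i$ has rate $R_i\ge0$ and would cause interference $G_i\ge0$ at the access point. The pairs $(R_i,G_i)$ are integrable, independent across links and iid over slots. Their laws may differ. An instantaneous interference limit is included by setting $R_i=G_i=0$ in forbidden states. The average interference limit is $\gamma\in(0,\infty]$.

### B. Contention Protocols

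In each mini-slot, every device signals or stays silent, and all devices receive the same feedback. With *carrier sensing*, it is busy or idle. With *collision detection*, it is idle, single or collision, according to whether zero, one or more devices signal.

**Definition 1.** A *protocol* runs on a finite rooted tree. Internal nodes are mini-slots, and the feedback selects the next node. At leaf $j$, devices may *claim* the slot. A sole claimant transmits for a fraction $r_j\in[0,1]$ of the slot, which scales its rate and interference. Otherwise the slot is lost. Each decision may depend on the node, the device's identity and channel state, and private and common randomness.

As in [1], colliding claims are abandoned before data are sent, and contention causes negligible interference. Protocols may be designed from the fading laws. Our converses remain valid if all queue lengths and past events are public, since these are independent of the current channels.

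### C. Stability Region

Let $\mathcal I_i$ be the fraction of the slot used by link $i$. Following [1], $\Lambda$ is the closure of the set of $x\ge0$ such that some centralized policy with $\sum_i\mathcal I_i\le1$ satisfies
$$x_i\le \mathsf E[\mathcal I_iR_i]\quad\text{for all } i,\qquad \sum_i\mathsf E[\mathcal I_iG_i]\le\gamma .$$
Define $\Lambda_{\mathcal P}$ in the same way using mixtures of protocols from a class $\mathcal P$.

**Definition 2.** The *contraction coefficient* of $\mathcal P$ is the largest $\alpha$ such that $\alpha\Lambda\subseteq\Lambda_{\mathcal P}$ for every $N$, all fading laws and every $\gamma$.

For increasing concave utilities vanishing at zero, $\Lambda_{\mathcal P}$ then retains at least the fraction $\alpha$ of the optimal utility.

We write $\alpha_{\rm cs}(M)$ and $\alpha_{\rm cd}(M)$ for the two feedback models when the depth is at most $M$ and all $r_j=1$. A fixed overhead multiplies these by $1-M\tau$. We write $\bar\alpha_{\rm cs}(\tau)$ and $\bar\alpha_{\rm cd}(\tau)$ when any tree is allowed and a leaf of depth $d$ has $r_j=(1-\tau d)^+$. Depths beyond $\lceil1/\tau\rceil$ are then useless.

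The *symmetric Rayleigh network* has $\gamma=\infty$ and $R_i=\log(1+h_i)$, with iid exponential $h_i$. Put $R^*=\max_iR_i$ and $c_N=\mathsf ER^*$. Then $c_N\to\infty$ and $\mathsf E|R^*/c_N-1|\to0$.

## IV. Reduction to Poisson Systems

In a *threshold protocol*, each device computes a rank in $(0,\infty]$ from its own state and private randomness. At each node or leaf, it signals or claims if its rank is at most a prescribed threshold. With collision detection, the protocol stops at the first single, whose sender claims.

The *Poisson value* of such a protocol is its expected transmitting fraction when the ranks form a unit-rate Poisson process on $(0,\infty)$.

**Lemma 1.** Consider one of the four classes above, or the protocols on a fixed carrier-sensing tree. Its contraction coefficient is at least the supremum of the Poisson values of its threshold protocols.

*Proof:* See Appendix A. ∎

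For the converses, a *type* is a list of decisions, one for each node and leaf. A *Poisson system* contains an independent Poisson number of points of each type. The feedback at node $v$ is determined by the number of points signaling there plus a fixed offset $b_v\in\{0,1,2\}$. The offsets account for devices with poor channels.

**Lemma 2.** Fix a tree. Suppose each device is *good* with probability $p\le1/2$, according to its own channel state. For any protocol on the tree, consider the leaf reached and the number of good claimants, truncated at two. Their joint law is within $Cp$ in total variation of the corresponding law for a mixture of Poisson systems of total mean $-N\log(1-p)$. The constant $C$ depends only on the tree.

*Proof:* See Appendix B. ∎

## V. Distributed Scheduling with Carrier Sensing

Draw every busy child to the left of its sibling, and number the leaves $1,\dots,K$ from left to right. Set $v_{K+1}=0$ and
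$$v_j=\max_{x\ge0}e^{-x}(r_jx+v_{j+1})=
\begin{cases}r_j\,e^{v_{j+1}/r_j-1},& v_{j+1}<r_j,\\ v_{j+1},&\text{otherwise.}\end{cases}\tag{1}$$

**Theorem 1.** The contraction coefficient of all protocols on a given carrier-sensing tree equals $v_1$. Threshold protocols achieve it, and symmetric Rayleigh networks approach the worst case as $N\to\infty$. In particular,
$$\alpha_{\rm cs}(M)=p_{2^M}\qquad\text{for every } M.$$

*Proof:* See Appendix C. ∎

With equal leaf fractions, only the number of leaves matters. Put $q_k=1-p_k$. Then $q_{k+1}=1-e^{-q_k}$, so $1/q_{k+1}-1/q_k$ is at least $1/2$ and tends to $1/2$. Hence
$$1-p_k\le\frac2{k+2},\qquad 1-p_k\sim\frac2k.\tag{2}$$

The timer tree of CADS has only $M$ leaves at which anyone claims. Its best coefficient is therefore $(1-M\tau)p_M$, a loss of order $\sqrt\tau$ at the best $M$. Optimizing over trees gives the following.

**Corollary 1.** For $0<\tau\le1/4$,
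$$-2\tau\le 1-\bar\alpha_{\rm cs}(\tau)-\tau\log_2(1/\tau)\le3\tau .$$

*Proof:* See Appendix C. ∎

## VI. Distributed Scheduling with Collision Detection

### A. Fixed Contention Length

**Theorem 2.** For every $M$,
$$1-2^{-M}\le p_{2^{M+1}-1}\le\alpha_{\rm cd}(M)\le1-2^{-M-1}.$$
Moreover, $2^M(1-\alpha_{\rm cd}(M))\to1$ as $M\to\infty$.

*Proof:* See Appendix D. ∎

By (2), $M$ mini-slots with collision detection and $M+1$ with carrier sensing have asymptotically equal losses.

### B. Variable Contention Length

A *splitting rule* makes threshold tests until it sees a single. The sender then has the smallest rank. Let $T$ be the number of tests.

For unit-rate Poisson ranks on $[0,a]$, with $a\le\infty$, let $\mathsf E_a$ denote expectation restricted to the event that there are at least two points. This event has probability $B(a)=1-(1+a)e^{-a}$. Let $\Phi(a)$ be the infimum of $\mathsf E_aT$ over splitting rules. Conditioning on the first test gives
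$$\Phi(a)=B(a)+\inf_{0<x<a}\{\Phi(x)+e^{-x}\Phi(a-x)\}.\tag{3}$$
Define $\kappa=\Phi(\infty)$.

**Theorem 3.** We have $2.44<\kappa<2.467$ and $\bar\alpha_{\rm cd}(\tau)\ge1-\kappa\tau$ for every $\tau>0$. Moreover,
$$\lim_{\tau\to0}\frac{1-\bar\alpha_{\rm cd}(\tau)}{\tau}=\kappa .$$

*Proof:* See Appendix E. ∎

The converse rests on a gap. A protocol that cannot safely stop after a single in its first test needs at least $2.5$ tests on average, while splitting needs fewer from every state. The first test must therefore be nearly a threshold test, and the argument repeats.

## VII. Numerical Results

The table evaluates the coefficients before overhead.

| $M$ | Best timer | Carrier sensing (exact) | Collision detection (bounds) |
|---|---|---|---|
| 1 | 0.368 | 0.531 | 0.626 to 0.750 |
| 2 | 0.531 | 0.688 | 0.790 to 0.875 |
| 3 | 0.626 | 0.811 | 0.887 to 0.938 |
| 4 | 0.688 | 0.893 | 0.941 to 0.969 |

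The simulations in [1] use $\tau=10^{-4}$ and $M=200$. At these values, the best timer loses about $3\%$ in the worst case, including overhead. Fourteen carrier-sensing mini-slots lose about $0.15\%$. Variable-length splitting loses less than $0.025\%$.

## VIII. Conclusion

For independent fading in one collision domain, threshold protocols give the best worst-case guarantee among all contention protocols. This holds exactly with carrier sensing, and in the leading term of the loss with collision detection. We leave open whether $\alpha_{\rm cd}(M)=p_{2^{M+1}-1}$ for every $M$. Learning the thresholds online is also not treated here.

## Appendix A: Proof of Lemma 1

Let $v$ be the supremum of the Poisson values. Fix prices $Q_i,Z\ge0$, and put $W_i=Q_iR_i-ZG_i$ and $W^*=\max_iW_i^+$.

*Ranks.* Enumerate the atoms of all the $W_i$ as $a_1,a_2,\dots$. With independent uniform $\xi_i\in[0,1]$, set
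$$Y_i=W_i+\sum_{n:a_n<W_i}2^{-n}+\xi_i\sum_{n:a_n=W_i}2^{-n}.$$
These scores refine the order of the weights and have continuous distribution functions $F_i$. Give device $i$ the rank $H(Y_i)$, where $H=-\sum_i\log F_i$.

We may realize $Y_i$ as the top point of a Poisson process with mean $-\log F_i(y)$ on $(y,\infty)$, independently over $i$. The map $H$ sends the superposition, restricted to $H<\infty$, to a unit-rate process. Its first point $X$ is the best device's rank. Also $W^*$ is almost surely a nonincreasing function of $X$.

*Weighted value.* Take a threshold protocol of Poisson value at least $v-\varepsilon$, and let $\rho$ be its transmitting fraction on this process. Given $X>\lambda$, it acts as a protocol with thresholds $(\theta-\lambda)^+$ on a fresh process. Hence $\mathsf E[\rho;X>\lambda]\le ve^{-\lambda}$, and
$$\mathsf E[\rho;X\le\lambda]\ge\big(v\Pr(X\le\lambda)-\varepsilon\big)^+ .$$
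Integrate over the level sets of $W^*$ and let $\varepsilon\to0$. Monotone convergence gives $\sup\mathsf E[\rho W^*]\ge v\,\mathsf EW^*$.

Now run the protocol on the devices with $W_i>0$. When $W^*>0$, their finite ranks are a subset of the Poisson points that contains $X$. Carrier-sensing feedback is therefore unchanged. With collision detection, the two runs agree until the devices produce a single, and stopping earlier cannot reduce the leaf fraction. In both cases the best device transmits for a fraction at least $\rho$, and no other device transmits.

*The region.* Let $\mathcal C$ be the closed convex set of pairs $(x,y)$ such that some mixture of protocols gives rates at least $x$ with interference at most $y$, or a limit of such pairs. We have shown that $\sup_{\mathcal C}(Q\cdot x-Zy)\ge v\,\mathsf EW^*$ for all nonnegative prices.

Every centralized pair satisfies $Q\cdot x-Zy\le\mathsf EW^*$. By separation, $v(x,y)\in\mathcal C$. A vanishing excess of interference is removed by mixing with silence. Thus $v\Lambda\subseteq\Lambda_{\mathcal P}$. ∎

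## Appendix B: Proof of Lemma 2

Condition on the common randomness and put $\mu=-\log(1-p)<1$. Independently for each device, draw:

- a default type, from its law given that the device is not good;
- a Poisson$(\mu)$ number of points, with iid types from its law given that it is good.

A device with a point is good and uses the type of its first point. The other devices use their defaults. This reproduces the protocol.

Condition on the defaults. At each node $v$, mark two devices whose defaults signal there, or all of them if there are fewer than two. Let $b_v$ be the number marked. If the tree has $n$ nodes, some marked device is good with probability at most $2np$. Otherwise, the defaults contribute exactly $b_v$ after truncation at two.

Call a point *early* if devices of smaller index hold fewer than two points of its type. Fix a type, and let $m_i\le\mu$ be its mean at device $i$. With $g(x)=(1+x)e^{-x}$, the expected number of early points of this type is
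$$\sum_im_i\,g\Big(\sum_{k<i}m_k\Big)\le\mu+\int_0^\infty g\le3 .$$
By the Poisson property, the expected number of these that share a device with another point is at most $3p$.

If no early point shares a device, then for every type the numbers of points and of good devices agree after truncation at two. The runs then agree, provided no marked device is good. A union bound over the finitely many types completes the proof. ∎

## Appendix C: Carrier Sensing

### A. Proof of Theorem 1

*Achievability.* Let $x_j$ attain the maximum in (1), and put $t_j=x_1+\dots+x_j$ and $t_0=0$. Use threshold $t_j$ at leaf $j$, and at the node whose left subtree ends with leaf $j$. A smallest rank in $(t_{j-1},t_j]$ leads to leaf $j$. It is the sole claimant if that interval has no other point. The Poisson value is thus
$$\sum_jr_jx_je^{-t_j}=v_1,\tag{4}$$
and Lemma 1 applies.

*Converse for Poisson systems.* Let $J(\omega)$ be the leaf reached by a configuration $\omega$. Adding points cannot increase $J$, because the first feedback that changes goes from idle to busy. Define
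$$\begin{aligned}
s_j&=\Pr(J=j,\ \text{exactly one claimant}),\\
\pi_j&=\Pr(J=j,\ \text{at least one claimant}),\\
U_j&=\Pr(J\ge j),\qquad u_j=U_j-\pi_j\ge U_{j+1}.
\end{aligned}$$
We show that $u_j=0$ implies $s_j=0$, and that otherwise
$$U_j\ge u_je^{s_j/u_j}.\tag{5}$$

Let $A$ be the set of types that claim at leaf $j$ and are silent at every idle step on the path to $j$. On $\{J=j\}$, the claimants are exactly the points in $A$, and adding more points of $A$ preserves the leaf. Let $\beta$ be the mean number of points in $A$. The case $\beta=0$ is trivial.

Let $\omega_0$ be the configuration outside $A$. Let $\beta'(\omega_0)\le\beta$ be the mean measure of
$$A'=\{x\in A:J(\omega_0+x)=j\}.$$
A sole claim at $j$ occurs exactly when $A$ contains one point and that point lies in $A'$. Hence $s_j=e^{-\beta}\,\mathsf E\beta'$.

If $\beta'>0$, monotonicity gives $J(\omega_0)\ge j$. If in addition $A$ has no points, the run either ends after $j$ or reaches $j$ with no claimant. Therefore
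$$u_j\ge e^{-\beta}\Pr(\beta'>0)\ge s_j/\beta .$$
On the other hand, any point in $A'$ forces leaf $j$ and a claim. By concavity,
$$\pi_j\ge\mathsf E[1-e^{-\beta'}]\ge\frac{1-e^{-\beta}}\beta\,\mathsf E\beta'=s_j\,\frac{e^\beta-1}\beta .$$
The last ratio increases with $\beta$, and $\beta\ge s_j/u_j$. Thus $\pi_j\ge u_j(e^{s_j/u_j}-1)$, which is (5).

Backward induction now gives $\sum_{k\ge j}r_ks_k\le v_jU_j$. Indeed, with $x=s_j/u_j$, equations (1) and (5) yield
$$r_js_j+v_{j+1}U_{j+1}\le u_j(r_jx+v_{j+1})\le u_je^xv_j\le v_jU_j .$$
The step is trivial when $u_j=0$. Hence $\sum_jr_js_j\le v_1$.

*Converse for networks.* In the symmetric Rayleigh network, call a device good if its rate exceeds the $(1-p)$-quantile $y_p$. By Lemma 2, every protocol has sum rate at most
$$y_p+c_N(v_1+Cp)+\mathsf E|R^*-c_N| .$$
The centralized sum rate is $c_N$. Divide by it, let $N\to\infty$, and then let $p\to0$.

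When all $r_j=1$, recursion (1) gives $v_1=p_K$. A tree of depth $M$ has at most $2^M$ leaves, with equality for the complete tree. ∎

### B. Proof of Corollary 1

Put $D=\log_2(1/\tau)$. The complete tree of depth $\lceil D\rceil$ loses at most $\tau(D+1)+2\tau$, by (2).

For the converse, evaluate (4) on any tree, with leaf depths $d_j$. Here $s_j=x_je^{-t_j}$ and $\pi_j=e^{-t_{j-1}}-e^{-t_j}$. Differentiation shows that
$$B(x)\ge\tfrac12(1-e^{-x})^2,\tag{6}$$
so $s_j\le\pi_j-\pi_j^2/2$.

If $d_j\ge D$, then $r_js_j\le(1-\tau D)\pi_j$. Otherwise $r_j\ge1/2$, and
$$r_js_j-(1-\tau D)\pi_j\le\tau(D-d_j)\pi_j-\pi_j^2/4\le\tau^2(D-d_j)^2\le2\tau2^{-d_j}.$$
The last step uses $y^22^{-y}\le2$ for $y\ge0$. Summing with Kraft's inequality gives $v_1\le1-\tau D+2\tau$. ∎

## Appendix D: Proof of Theorem 2

*Achievability.* Take the thresholds of (4) with $K=2^{M+1}-1$ and all $r_j=1$. Search them by bisection, using the claim as test $M+1$. If the first occupied interval has one point, the search isolates that point. The Poisson value is at least $p_K$. Lemma 1 and (2) give the lower bounds.

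*Classes of configurations.* Let $\gamma=\infty$. Let $R_i=1$ with probability $1-e^{-\lambda/N}$ and $R_i=0$ otherwise. By Lemma 2 with $N\to\infty$, the loss $1-\alpha_{\rm cd}(M)$ is at least the infimum, over Poisson systems of total mean $\lambda$, of
$$\Pr(\omega\ne\emptyset,\ \text{no sole claimant}).$$

Fix such a system. Classify a nonempty $\omega$ by running the protocol with every point duplicated, and recording the leaf and whether any point claims. Even counts can produce at most two feedback values at a node, whatever its offset. There are thus at most $2^{M+1}$ classes.

Each class $E$ is described by requiring no point in some set of types, and at least one point in each of certain sets $C_0,\dots,C_l$. Here $C_0$ is the set of all types, and nodes with offset two impose no condition. Let $E^{(k)}\subseteq E$ be the event that every $C_i$ has at least $k$ points, and put $F_k=\sum_E\Pr(E^{(k)})$.

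A configuration in $E^{(2)}$ follows the same path as its duplicate and has no sole claimant. It therefore suffices to bound $F_2$ from below.

*Two halves.* Color the points by fair coins. The two color classes are independent Poisson configurations of half intensity. Let $f_E$ be the probability that a given one lies in $E$, so that $\sum_Ef_E=1-e^{-\lambda/2}$.

If both halves lie in $E$, then $\omega\in E^{(2)}$. If also $\omega\notin E^{(3)}$, some $C_i$ has exactly two points, and they must receive different colors. Hence
$$f_E^2\le\tfrac12\Pr(E^{(2)})+\tfrac12\Pr(E^{(3)}).$$
Summing and applying Cauchy–Schwarz,
$$F_2+F_3\ge2^{-M}(1-e^{-\lambda/2})^2.\tag{7}$$
Since $F_3\le F_2$, letting $\lambda\to\infty$ proves that the loss is at least $2^{-M-1}$.

*The sharp constant.* Let $w_k=e^{-\lambda}\lambda^k/k!$. For a class $E$, let $y_k$ and $z_k$ be the probabilities of $E^{(2)}$ and $E^{(3)}$ given that there are $k$ points.

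The Loomis–Whitney inequality for product probability measures [16] states that a set $S$ in a $k$-fold product satisfies $\Pr(S)^{k-1}\le\prod_i\Pr(S_i)$, where $S_i$ is its projection omitting coordinate $i$. Deleting any point of a configuration in $E^{(3)}$ leaves one in $E^{(2)}$. Thus $z_k\le y_{k-1}^{k/(k-1)}$.

Also $y_{k-1}\le F_2/w_{k-1}$ and $w_k=\lambda w_{k-1}/k$. Summing over $k$ and $E$ gives $F_3\le\delta_\lambda(F_2)F_2$, where
$$\delta_\lambda(x)=\sup_{k\ge3}\frac\lambda k\min\big\{1,(x/w_{k-1})^{1/(k-1)}\big\}.$$
This function is nondecreasing and tends to zero as $x\to0$.

Either $F_2\ge2^{-M}$, or $F_3\le\delta_\lambda(2^{-M})F_2$. In both cases, (7) gives
$$2^MF_2\ge\frac{(1-e^{-\lambda/2})^2}{1+\delta_\lambda(2^{-M})}.$$
Let $M\to\infty$ and then $\lambda\to\infty$. ∎

## Appendix E: Proof of Theorem 3

In this appendix, $C$ denotes absolute constants.

### A. Bounds for Splitting

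**Lemma 3.** For $0<a\le\infty$, we have $\Phi(a)\le2.473\,B(a)$, and some splitting rule has $\mathsf E_aT^2\le CB(a)$. Also $2.44<\kappa<2.467$.

*Proof:* Put $\chi(x)=1-x/(e^x-1)$, so that $B(x)=(1-e^{-x})\chi(x)$. We use the standard bounds
$$x/2-x^2/12\le\chi(x)\le x/2-x^2/12+x^4/720 .$$
Repeated halving of $[0,a]$ is unfinished after $m$ tests exactly when the first occupied interval of length $a2^{-m}$ has at least two points. This has probability $(1-e^{-a})\chi(a2^{-m})$. Summing over $m\ge0$,
$$\Phi(a)\le(1-e^{-a})(a-a^2/9+a^4/675).\tag{8}$$
Hence $\Phi(a)\le2.4B(a)$ for $a\le2$, and $\Phi(1)<0.563$.

For finite $a>2$, test $[0,1]$ first and use induction with $c=2.473$. We have $B(a)-e^{-1}B(a-1)=1-e^{-1}-e^{-a}$. By (3), it is enough that
$$1.563-(1+a)e^{-a}\le c(1-e^{-1})-ce^{-a}.$$
This holds because $c(1-e^{-1})>1.563$ and $1+a>c$.

For $a=\infty$, scan windows of length $1.1$ and halve after a collision. Then (8) gives
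$$\kappa\le\frac1{1-e^{-1.1}}+1.1-\frac{1.1^2}9+\frac{1.1^4}{675}<2.467 .$$
Given at least two points, the scanning and halving stages of these rules have geometric tails, uniformly in $a$. This bounds the second moment.

Finally, a splitting rule has at most $2^m-1$ possible thresholds in its first $m$ tests. It finishes only if the first occupied interval between them has one point. By (1), this has probability at most $p_{2^m-1}$. So $\kappa\ge\sum_{m\ge0}(1-p_{2^m-1})$, and the first ten terms sum to more than $2.44$. ∎

### B. Optimality of Splitting When Errors Are Costly

Give each Poisson point an independent uniform mark, so that points lie in $[0,a]\times[0,1]$. Allow randomized protocols of unbounded depth whose tests and claims are arbitrary measurable sets, with ternary feedback. An *error* occurs unless the point of smallest rank is the sole claimant. For $\Gamma\ge8$, let
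$$\Psi(a)=\inf\mathsf E_a[T+\Gamma\mathbf 1_{\rm error}]\le\Phi(a).$$

**Lemma 4.** For $0<a\le\infty$, we have $\Psi(a)\ge(1-\eta)\Phi(a)$, where $\eta=C\Gamma^{-1/4}$.

*Proof:* We use *mass* for probability restricted to the event of at least two points. By Lemma 3, only deterministic protocols of cost below $2.5B(a)$ matter. Fix one. Its error mass $\epsilon$ is at most $2.5B(a)/\Gamma$.

*Step 1: Separating the two leaders.* Condition on all points except the two of smallest rank. These two are then iid uniform on a strip. For each $\xi$ in the strip, run the protocol on the remaining points and two copies of $\xi$, and record when $\xi$ signals. These records form a binary tree.

If one uniform point reaches a vertex of this tree with probability $f$, both leaders reach it with probability $f^2$. The actual feedback then agrees with that of the duplicated run. If the vertex is terminal, the leaders make the same claim decision with conditional probability at least $1/2$, which is an error. In particular, our protocol cannot stop at the root.

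Charge $f^2$ to each nonterminal vertex of depth at least two, and $2f^2$ to each terminal vertex. Children with probabilities $f_1+f_2=f$ satisfy $f_1^2+f_2^2\ge f^2/2$. So the subtree of any charged vertex carries total charge at least $2f^2$.

There are at most four topmost charged vertices, and their probabilities sum to one. The total charge is thus at least $1/2$, which gives
$$\mathsf E_a(T-2)^++4\epsilon\ge B(a)/2.\tag{9}$$

*Step 2: The first test is nearly a threshold test.* Call the first tested set red and its complement blue. Let $x$ be the red measure.

Stopping after an idle or a collision errs with conditional probability at least $1/2$. To see this, condition on the number $k\ge2$ of blue points in the first case, or of red points in the second. The configuration is then a union of $k$ iid pieces. Exactly one piece contains a claimant with probability at most $(1-1/k)^{k-1}\le1/2$. If $k$ is infinite, the number of claimants is Poisson, and the bound also holds.

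Suppose a single has zero mass, or is followed by another test, or leads to an error with conditional probability at least $2/\Gamma$. Then $\{T=1\}$ has mass at most $\Gamma\epsilon/2$. By (9), the cost is at least
$$2B(a)-\Gamma\epsilon/2+B(a)/2-4\epsilon+\Gamma\epsilon\ge2.5B(a),$$
a contradiction. Hence $0<x<a$, and the protocol stops after a single with conditional error probability below $2/\Gamma$.

Take one uniform red point and an unconditioned blue process. Let $\theta$ be the probability that some blue point has smaller rank than the red one. Let $n$ be the Poisson number of blue points in the claim set used after a single.

An error occurs if $n\ge2$, or if a blue point leads and $n=0$. Each of these events therefore has probability at most $2/\Gamma$. By (6), $\Pr(n\ge1)\le2/\sqrt\Gamma$. Thus
$$\theta\le2/\Gamma+2/\sqrt\Gamma .$$

*Step 3: Recursion.* Identify the red set with $[0,x]\times[0,1]$ by a map that preserves measure and rank order. Do the same for the blue set. The continuation after an idle then costs at least $e^{-x}\Psi(a-x)$.

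The continuation after a collision yields a protocol for the red points alone. Simulate the blue process with common randomness, and add its counts to the feedback. If a simulated point claims, discard all claims and run the splitting rule of Lemma 3 from the start. This protocol errs only if the original continuation does.

A restart requires an original error or a blue leader. Given any number of red points, a blue point leads with probability at most $\theta$. So restarts have mass at most $\epsilon+\theta B(x)$. By Cauchy–Schwarz and Lemma 3, they add at most
$$\sqrt{(\epsilon+\theta B(x))\,CB(x)}\le\eta B(a)$$
to the cost. The original continuation therefore costs at least $\Psi(x)-\eta B(a)$. It follows that
$$\Psi(a)\ge(1-\eta)B(a)+\inf_{0<x<a}\{\Psi(x)+e^{-x}\Psi(a-x)\}.$$

Let $\sigma=\inf_a\Psi(a)/\Phi(a)$. Comparing with (3) gives
$$\Psi(a)\ge\sigma\Phi(a)+(1-\eta-\sigma)B(a).$$
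Since $B(a)\ge\Phi(a)/2.5$, the inequality $\sigma<1-\eta$ would contradict the definition of $\sigma$. ∎

### C. Completion of the Proof

A splitting rule cut at depth $\lceil1/\tau\rceil$ has Poisson value at least $1-\tau\mathsf ET$. Lemma 1 gives $\bar\alpha_{\rm cd}(\tau)\ge1-\kappa\tau$.

Now let $\kappa'>\liminf_{\tau\to0}(1-\bar\alpha_{\rm cd}(\tau))/\tau$. For each $N$, along a sequence $\tau\to0$, the symmetric Rayleigh network has protocols with sum rate at least $(1-\kappa'\tau)c_N$.

Failing to select the best device loses at least the gap between the two largest rates, which is almost surely positive. So, for fixed $N$, the error probability tends to zero with $\tau$.

Every slot also loses at least $\min(\tau T,1)R^*$. For fixed $m$ and $\tau\le1/m$, this gives
$$\mathsf E\min(T,m)\le\kappa'+m\,\mathsf E|R^*/c_N-1| .$$
Choose $\tau$ small enough for each $N$, and cut the protocols at depth $m$. As $N\to\infty$, their mean length is at most $\kappa'+o(1)$ and their error probability is at most $\kappa'/m+o(1)$.

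Fix $L$, and call a device good if its rate lies in the top fraction $1-e^{-L/N}$. Use the coupling of Appendix B, letting each point also carry its conditional quantile, rescaled to a rank in $[0,L]$. The points form a marked unit-rate Poisson process.

With probability $1-o(1)$, no device has two points and no marked device is good. Feedback with an offset is a function of ordinary ternary feedback. We thus obtain a protocol admissible for $\Psi(\infty)$ that ignores ranks above $L$. The event that there is no good device adds at most $e^{-L}$ to its error probability. By Lemma 4,
$$(1-\eta)\kappa\le\Psi(\infty)\le\kappa'+\Gamma(\kappa'/m+e^{-L}).$$
Let $m,L\to\infty$ and then $\Gamma\to\infty$. This gives $\kappa'\ge\kappa$, and the theorem follows. ∎
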